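# A CUBIC LOWER BOUND FOR PLESTENJAK'S CONTINUATION METHOD FOR RIGHT DEFINITE TWO-PARAMETER EIGENVALUE PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plestenjak's continuation method for a right definite two-parameter problem accepts a step when the squared change of the unit eigenvectors is below a tolerance $\eta$. He suggested that better bounds on the distance between eigenvectors would reduce the number of steps. We determine the limit of such improvements, in the worst case and in exact arithmetic. For every $\eta_0<2$, all large $n$ and any initial matrices with distinct eigenvalues, we construct a problem with $n\times n$ matrices in which one homotopy curve requires at least $c(\eta_0)n^3/\sqrt\eta$ steps for every $\eta\le\eta_0$. This holds for all step sizes, even if switching between curves is allowed. The homotopy has no singular points and its operator determinant is arbitrarily close to the identity. The order is optimal, since $O(n^3/\sqrt\eta)$ suitably chosen steps always suffice for all $n^2$ curves together. For the analogous homotopy with $k$ parameters we obtain a lower bound of the form $c^kn^{k+1}/\sqrt\eta$.

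**Key words.** right definite two-parameter problem, continuation method, lower bound, symmetric pencil

**AMS subject classifications.** 65F15, 65H20, 65Y20, 15A18, 15A22

## 1. Introduction

Let $A_i,B_i,C_i$ be real symmetric matrices of order $n_i$. The two-parameter eigenvalue problem

$$
\begin{aligned}A_1x&=\lambda B_1x+\mu C_1x,\\ A_2y&=\lambda B_2y+\mu C_2y\end{aligned}\tag{1.1}
$$

is *right definite* if the operator determinant $\Delta_0=B_1\otimes C_2-C_1\otimes B_2$ is positive definite. It then has $N=n_1n_2$ real eigenvalues $(\lambda,\mu)$, counted with multiplicity [5]. An eigenvalue is *simple* if it determines the unit vectors $x$ and $y$ up to sign.

Building on work of Shimasaki [20], Plestenjak [17] reduces (1.1) to the case where $B_1$ and $C_2$ are positive definite and follows the solutions of

$$
\begin{aligned}\big((1-t)W_1+tA_1\big)x&=\lambda B_1x+t\mu C_1x,\\ \big((1-t)W_2+tA_2\big)y&=t\lambda B_2y+\mu C_2y\end{aligned}\tag{1.2}
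$$

from $t=0$ to $t=1$. The symmetric initial matrices $W_i$ are chosen so that all eigenvalues at $t=0$ are simple. A step is accepted only if

$$
\max\big(\|x(t+h)-x(t)\|^2,\ \|y(t+h)-y(t)\|^2\big)\le\eta. \tag{1.3}
$$

The tolerance $\eta$ is a fraction of a lower bound for the squared distance between distinct eigenvectors, obtained from an inequality of Volkmer [21]. The paper [17] ends by suggesting that a better bound would save steps. We ask how many steps remain necessary when both the tolerance and the step sizes are chosen as well as possible.

Later homotopy methods for multiparameter problems are given in [10, 18, 19]. For the standard eigenvalue problem, Armentano [3] and Armentano, Beltrán, Bürgisser, Cucker and Shub [4] estimate the number of steps by the condition length of the path. Chiang, Xu and Somma [7] and Han and Choi [12] bound the length of an eigenvector path in terms of the eigenvalue gap, and [12] gives examples with sharp dependence on the gap. We know of no earlier lower bound for the number of steps for (1.2) in terms of the orders $n_i$. A long path does not by itself give such a bound. The test (1.3) sees only the two ends of a step, so one step may skip any part of a curve after which the eigenvector returns close to an earlier position.

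We show that, for large $n_1,n_2$ and $\eta\le\eta_0<2$, the worst-case number of steps on a single curve has the order

$$
n_1n_2(n_1+n_2)/\sqrt\eta, \tag{1.4}
$$

with constants that depend only on $\eta_0$. The same order is an upper bound for all $N$ curves together. Hence one curve can account for a fixed fraction of the entire work. The lower bound holds for any prescribed $W_1,W_2$ with distinct eigenvalues, the problem being chosen afterwards, and also for the choice $W_i=A_i$. In our examples the initial eigenvectors are orthonormal, so no bound for their squared distance can exceed $2$.

In §2 we define what is counted and prove the upper bound. In §3 we introduce eigenvalue branches that admit no shortcuts and construct one whose eigenvalue oscillates. In §4 we construct such a branch that passes through quadratically many almost orthogonal directions. In §5 we combine them to prove the lower bound, for any number of parameters. Forcing a path to run through a subproblem repeatedly is an idea of Klee and Minty [14]. Widely separated scales were used for a lower bound on interior point methods in [2].

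## 2. Chains and an upper bound

For unit vectors we write $d(x,x')=\min\|x\pm x'\|$, so that $d(x,x')^2=2-2|x^Tx'|$.

**DEFINITION 2.1.** *An $\eta$-chain with $K$ steps is a sequence of solutions of (1.2) at parameters $0=t_0<t_1<\dots<t_K=1$ such that consecutive members satisfy $d(x,x')^2\le\eta$ and $d(y,y')^2\le\eta$.*

The members need not lie on one curve. In exact arithmetic, the solutions accepted by any method that uses (1.3) and reaches $t=1$ form an $\eta$-chain, whatever its predictor, corrector and step size control. For $\eta\ge2$ the condition is void.

Suppose that (1.1) is right definite and $B_1,C_2$ are positive definite. We use the following facts from [17, §3], the first of which is due to Browne and Sleeman [6]. There are $N$ curves of solutions of (1.2), analytic on $[0,1]$, whose eigenvectors $x_i(t)\otimes y_i(t)$ form a basis for every $t$. The Jacobian of (1.2), with the normalizations $x^Tx=y^Ty=1$, is singular exactly at multiple eigenvalues. These *singular points* occur for finitely many $t$.

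The next proof follows the method that Dedieu, Malajovich and Shub [8] used for central paths.

**THEOREM 2.2.** *Under these assumptions,*

$$
\sum_{i=1}^N\int_0^1\big(\|x_i'(t)\|+\|y_i'(t)\|\big)\,dt\le\frac{3\pi}2N(n_1+n_2-2).
$$

*Consequently the $N$ curves carry $\eta$-chains with at most $N+\frac{3\pi}2N(n_1+n_2-2)/\sqrt\eta$ steps in total.*

*Proof.* By Crofton's formula [8, §4], the length of a curve $x(t)$ on the unit sphere is $\pi$ times the mean number of zeros of $a^Tx(t)$, where $a$ is a uniformly distributed unit vector. For almost every $a$, none of the functions $a^Tx_i(t)$ vanishes at $t=0$ or at a singular point. By the implicit function theorem, their zeros then give distinct isolated complex solutions of the system formed by (1.2) and $a^Tx=0$.

We regard $t$, $(\lambda,\mu)$, $x$ and $y$ as points of $\mathbb P^1$, $\mathbb P^2$, $\mathbb P^{n_1-1}$ and $\mathbb P^{n_2-1}$. The multihomogeneous Bézout theorem [15] bounds the number of isolated solutions by the coefficient of $\tau\nu^2\xi^{n_1-1}\zeta^{n_2-1}$ in

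$$
\xi(\tau+\nu+\xi)^{n_1}(\tau+\nu+\zeta)^{n_2},
$$

which is $3\binom{n_1}2n_2$. Adding the corresponding bound for $y$ gives the inequality. To obtain the chains, we cut each curve into arcs of length at most $\sqrt\eta$. □

## 3. Separated branches

By a *pencil* we mean $M(s)=P+sQ$ with real symmetric $P,Q$. A *branch* of $M$ on a compact interval $J$ is a continuous simple eigenvalue $\lambda(s)$ of $M(s)$ with a continuous unit eigenvector $v(s)$. Throughout, $0<\gamma<1$.

**DEFINITION 3.1.** *Let $J$ be divided into consecutive closed intervals $J_1,\dots,J_m$, called cells. A branch is $\gamma$-separated if*

(i) *$|v(s)^Tz|<\gamma$ whenever $s,s'\in J$ and $z$ is a unit eigenvector of $M(s')$ for an eigenvalue other than $\lambda(s')$,*

(ii) *$|v(s)^Tv(s')|<\gamma$ whenever $s\in J_a$, $s'\in J_b$ and $|a-b|\ge2$.*

By compactness, both conditions survive a sufficiently small perturbation of $P$ and $Q$. They also survive an orthogonal similarity and an affine change of $s$. We can raise the order of the pencil by appending a constant diagonal block with large entries.

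We obtain branches by splitting a multiple eigenvalue. The following lemma is standard first order perturbation theory [13].

**LEMMA 3.2.** *Let $X,G$ be pencils. Let $\lambda(s)$ be a continuous eigenvalue of $X(s)$ of constant multiplicity $q$ on $J$, and let the columns of $V(s)$ be a continuous orthonormal basis of its eigenspace. Suppose that $V^TGV$ has distinct eigenvalues $\nu_1,\dots,\nu_q$ for every $s\in J$, with unit eigenvectors $w_1,\dots,w_q$.*

*Then, for small $\epsilon>0$, the pencil $X+\epsilon G$ has $q$ branches with eigenvalues $\lambda+\epsilon\nu_h+O(\epsilon^2)$ and eigenvectors $Vw_h+O(\epsilon)$, uniformly on $J$. Every limit of its remaining unit eigenvectors, as $\epsilon\to0$ and $s\to s'$, is an eigenvector of $X(s')$ for an eigenvalue other than $\lambda(s')$.*

*Proof.* Exactly $q$ eigenvalues lie within $O(\epsilon)$ of $\lambda$, and the others stay away from it. Let $z$ be a unit eigenvector for one of these $q$ eigenvalues, $\lambda+\epsilon\nu$. From $(X-\lambda I)z=\epsilon(\nu I-G)z$ we get $z=Vw+O(\epsilon)$ and $(V^TGV-\nu I)w=O(\epsilon)$. The $q$ vectors $w$ are orthonormal up to $O(\epsilon)$, so they approximate different vectors $\pm w_h$. The last assertion follows by continuity. □

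When $p$ is a power of two, $H_p$ denotes an orthogonal matrix of order $p$ with entries $\pm p^{-1/2}$, that is, a scaled Hadamard matrix.

**LEMMA 3.3.** *There is an integer $r=r(\gamma)$ such that, for every odd $m\ge3$ and every $\theta>0$, some pencil of order $r(2m+1)$ has a $\gamma$-separated branch on $[0,1]$ with $m$ cells and the following properties. The last cell contains $[1/4,1]$. The eigenvalue $\kappa$ satisfies $0<\kappa<1$ and*

$$
\kappa<\theta\ \text{ on } J_1,J_5,J_9,\dots,\qquad \kappa>\tfrac12\ \text{ on } J_3,J_7,J_{11},\dots. \tag{3.1}
$$

*Proof.* For large $\Lambda$ put $s_a=\Lambda^{2(a-m)-1}$ and $J_a=[s_a/\Lambda,s_a\Lambda]$, $a=1,\dots,m$, and extend $J_1$ down to $0$. Let $Z(s)$ be the $m\times(m+1)$ matrix of the equations $s\phi_{a-1}-s_a\phi_a=0$. It has full row rank, and its kernel is spanned by the vector $\phi$ with $\phi_0=1$ and $\phi_a=\phi_{a-1}s/s_a$. Thus the kernel of

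$$
X(s)=\begin{bmatrix}0&Z(s)^T\\ Z(s)&0\end{bmatrix}
$$

is spanned by $u=(\phi,0)/\|\phi\|$. On $J_a$, all components of $u$ except $u_{a-1}$ and $u_a$ are at most $1/\Lambda$. Hence $u$ satisfies Definition 3.1(ii) for large $\Lambda$.

Let $G_0$ be the diagonal projection onto the components $u_a$ with $a\equiv2,3\pmod4$, and put $\kappa_0=u^TG_0u\in[0,1]$. As $\Lambda\to\infty$, $\kappa_0$ tends uniformly to $0$ on $J_1,J_5,\dots$ and to $1$ on $J_3,J_7,\dots$. We fix a sufficiently large $\Lambda$.

Choose a power of two $r>\gamma^{-2}$ and let $S=H_r\operatorname{diag}(1,\dots,r)H_r^T$. We apply Lemma 3.2 to the zero eigenvalue of $X\otimes S$, with $V=u\otimes I$ and

$$
G=G_0\otimes e_1e_1^T-I\otimes\operatorname{diag}(0,1,\dots,r-1).
$$

Since $V^TGV=\operatorname{diag}(\kappa_0,-1,\dots,1-r)$, the pencil $\epsilon^{-1}X\otimes S+G$ has a branch with eigenvalue $\kappa_0+O(\epsilon)$ and eigenvector $u\otimes e_1+O(\epsilon)$. The other $r-1$ branches from the lemma have eigenvectors $u\otimes e_h+O(\epsilon)$, $h\ne1$.

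A unit eigenvector of $X(s')\otimes S$ for an eigenvalue $\xi\neq0$ has the form $z=\sum_b z_b\otimes H_re_b$, where $X(s')z_b=(\xi/b)z_b$. The vectors $z_b$ are mutually orthogonal, so

$$
|(u(s)\otimes e_1)^Tz|\le r^{-1/2}\Big\|\sum_b\pm z_b\Big\|=r^{-1/2}<\gamma .
$$

The branch is therefore $\gamma$-separated for small $\epsilon$. Finally, we add $\delta I$ to the pencil and divide it by $1+2\delta$. If first $\delta>0$ and then $\epsilon$ are small enough, we obtain $0<\kappa<1$ and (3.1). □

## 4. A branch with quadratically many cells

The number of cells in Lemma 3.3 is linear in the order. To make it quadratic we split an eigenvalue repeatedly, each time using the characteristic polynomials of the earlier stages. This recursion is modelled on the approximate roots of Abhyankar and Moh [1].

We need two lemmas. The first rests on a classical property of symmetric determinantal representations, cf. [9].

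**LEMMA 4.1.** *The following holds for a dense set of pencils $M$ of order $n$. Let $f(s,\lambda)=\det(\lambda I-M(s))$, and let $F(s,\lambda)$ be a symmetric $q\times q$ matrix of real polynomials of total degree at most $n$. Then there is a pencil $G$ of order $nq$ such that, along every branch of $M$,*

$$
(v\otimes I)^TG(s)(v\otimes I)=F/f_\lambda,\qquad f_\lambda=\partial f/\partial\lambda .
$$

*Proof.* We claim that, for a dense set of pencils, the $n(n+1)/2$ upper triangular entries of $\operatorname{adj}(\lambda I-M(s))$ form a basis of the polynomials of degree at most $n-1$. This amounts to the nonvanishing of a polynomial in $P$ and $Q$, so one example is enough.

Take $P=\operatorname{diag}(1,\dots,n)$, and let $Q$ have ones next to the diagonal and zeros elsewhere. The entry $(i,i+l)$ of the adjugate is

$$
s^l\pi_{il}(\lambda)+O(s^{l+1}),\qquad \pi_{il}(\lambda)=\prod_{a<i}(\lambda-a)\prod_{a>i+l}(\lambda-a),
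$$

where $1\le a\le n$. For fixed $l$ the polynomials $\pi_{il}$ are independent, because $\pi_{il}(a)=0$ for $a<i$ and $\pi_{il}(i)\ne0$. Considering the smallest $l$ that occurs in a linear relation proves the claim.

After subtracting a constant multiple of $f$, an entry $F_{ab}$ has the form $p_0+sp_1$ with $\deg p_i\le n-1$. By the claim, this equals $\operatorname{tr}\big(G_{ab}(s)\operatorname{adj}(\lambda I-M(s))\big)$ for a pencil $G_{ab}=G_{ba}$. Along a branch, $f=0$ and the adjugate is $f_\lambda vv^T$. We take $G=\sum_{a,b}G_{ab}\otimes e_ae_b^T$. □

**LEMMA 4.2.** *There is a power of two $q_*=q_*(\gamma)>1024$ such that, for every power of two $q\ge q_*$, there exist orthogonal matrices $U_0,U_1,\dots$ of order $q$ with the following properties. Each $U_a^TU_{a+1}$ is skew-symmetric. If $0<|a-b|<q^4$, then all entries of $U_a^TU_b$ have modulus at most $\gamma/3$.*

*Proof.* Let $p=q/2$. Take $q^4$ diagonal matrices $D_a$ of order $p$ with independent random signs on their diagonals, and continue this sequence periodically. Put

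$$
U_a=(H_p^TD_aH_p)\otimes R^a,\qquad R=\begin{bmatrix}0&-1\\1&0\end{bmatrix}.
$$

Then $U_a^TU_b=(H_p^TD_aD_bH_p)\otimes R^{b-a}$, which is skew-symmetric for $b=a+1$. If $a\not\equiv b\pmod{q^4}$, each entry of the first factor is an average of $p$ independent signs. By Hoeffding's inequality, the probability that any of these entries exceeds $\gamma/3$ in modulus is at most $2q^{10}e^{-p\gamma^2/18}$. This is less than $1$ for large $q$. □

**THEOREM 4.3.** *For all sufficiently large $n$, depending on $\gamma$, there is a pencil of order $n$ with a $\gamma$-separated branch on $[0,1]$ that has at least $n^2/(128q_*^5)$ cells. The last cell contains $[1/4,1]$.*

*Proof.* We first fix the sizes of the stages. Let $\Pi_l=\prod_{i=0}^{l-1}(2^iq_*)$, assume $n\ge\Pi_4$, and choose $\ell$ with $\Pi_\ell\le n<\Pi_{\ell+1}$. Put

$$
q_1=\lfloor n/\Pi_{\ell-1}\rfloor,\qquad q_j=2^{\ell-j}q_*\quad(2\le j\le\ell),\qquad d_j=q_1\cdots q_j,\quad d_0=1 .
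$$

Then $2q_2\le q_1<8q_2^2$ and $n/2\le d_\ell\le n$. Let $r_0=1$ and $r_j=q_j-4$ for $j\ge1$, and put

$$
\beta_j=r_jq_{j+1},\qquad m_0=m_1=m_2=1,\qquad m_j=\beta_0\cdots\beta_{j-3}\quad(j\ge3).
$$

The bounds for $q_1$ give

$$
2\beta_{j-2}\le1024\,q_{j+1}^3<q_{j+1}^4\qquad(2\le j<\ell). \tag{4.1}
$$

The objects below depend on a parameter $L$. The symbol $o(1)$ refers to $L\to\infty$ with $n$ fixed, uniformly for $s\in[1,L]$. We call a function *nearly increasing* if it is $1+o(1)$ times a positive nondecreasing function of $s$, which may depend on $L$. Sums, products and positive powers of such functions are nearly increasing.

For $j=0,\dots,\ell$ and all large $L$, we construct a pencil $M_j$ of order $d_j$ and a branch on $[1,L]$ with two properties.

(a) The branch is $\gamma$-separated for the cells $[L^{(a-1)/m_j},L^{a/m_j}]$, $a=1,\dots,m_j$.

(b) There are polynomials $g_0=s,g_1,\dots,g_j$ in $(s,\lambda)$, with $\deg g_i\le d_{i-1}$ for $i\ge1$, which are positive along the branch. Along the branch, $g_{i+1}/g_i^{\beta_i}$ is nearly increasing for $i<j$.

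It follows from (b) that every $g_i$ is nearly increasing. We start with $M_0=0$. Suppose that $M_j$ and its branch $(\lambda,v)$ are given, and write $q=q_{j+1}$ and $m=m_{j+1}$. We may assume that Lemma 4.1 applies to $M_j$. Indeed, for each $L$ we can perturb $M_j$ so little that (a) persists and the values of each $g_i$ change by a factor between $1-1/L$ and $1+1/L$. Polynomials are evaluated along this branch unless we say otherwise.

*Step 1. A moving frame.* Let $J_1,\dots,J_m$ be the cells required for $M_{j+1}$. If $j\le1$, we put $Y=U=I$ and $\rho=1$. If $j\ge2$, we write each $a=0,\dots,m$ in mixed radix form

$$
a=a_0+a_1\beta_0+\dots+a_{j-2}\beta_0\cdots\beta_{j-3},
$$

where $0\le a_i<\beta_i$, except that the last digit is $\beta_{j-2}$ when $a=m$. Put $\phi_a=c_a\prod_i g_i^{a_i}$. We choose the constants $c_a>0$ so that $\phi_{a-1}=\phi_a$ at $s=L^{(a-1/2)/m}$.

If the passage from $a-1$ to $a$ increases the digit $a_i$, then $\phi_a/\phi_{a-1}$ is a positive multiple of

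$$
g_i\prod_{l<i}g_l^{1-\beta_l}=s\prod_{l<i}\frac{g_{l+1}}{g_l^{\beta_l}},
$$

which is $s$ times a nearly increasing function. Hence $\phi_a/\phi_{a-1}\le2L^{-1/(2m)}$ on the cells before $J_a$, and $\phi_a/\phi_{a-1}\ge\frac12L^{1/(2m)}$ on the cells after $J_a$. Thus, on $J_a$, every $\phi_b$ with $b\ne a-1,a$ is $o(1)(\phi_{a-1}+\phi_a)$.

With the matrices of Lemma 4.2, let

$$
Y=\sum_{a=0}^m\phi_aU_a,\qquad \rho^2=\sum_{a=0}^m\phi_a^2 .
$$

Then $\rho$ is nearly increasing. On $J_a$ we have, for some angle $\psi=\psi(s)$,

$$
Y/\rho=U(s)+o(1),\qquad U(s)=\cos\psi\;U_{a-1}+\sin\psi\;U_a . \tag{4.2}
$$

The matrix $U(s)$ is orthogonal because $U_{a-1}^TU_a$ is skew-symmetric. Since $\beta_i\deg g_i\le d_{i+1}$, we also have

$$
\deg Y\le d_1+\dots+d_{j-1}\le2d_{j-1}. \tag{4.3}
$$

*Step 2. The splitting matrix.* Consider the $q\times q$ matrix with $\sigma$ in the positions $(a,b)$ with $a+b=q+1$, ones where $a+b=q+2$, and zeros elsewhere. Its determinant is $\pm\sigma^q$, and its rank at $\sigma=0$ is $q-1$. A constant congruence turns it into a pencil $D+\sigma E$, where $D$ is diagonal with distinct entries and $D_{11}=0$. The determinant remains a nonzero multiple of $\sigma^q$.

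Let $\sigma$ be a positive multiple of $g_j^{r_j}$ such that $\sigma\le1/L$ along the branch, and put

$$
F=Y(D+\sigma E)Y^T .
$$

Then $\deg F\le d_j$. This is clear for $j\le1$. For $j\ge2$, (4.3) gives $\deg F\le4d_{j-1}+(q_j-4)d_{j-1}=d_j$.

Since $F/\rho^2=UDU^T+o(1)$, the matrix $F$ has distinct eigenvalues $\nu_h=\rho^2(D_{hh}+o(1))$, with unit eigenvectors $w_h=\pm Ue_h+o(1)$. Dividing $\det F$ by $\nu_2\cdots\nu_q$, we find

$$
\nu_1=(1+o(1))\,C\rho^2\sigma^q \tag{4.4}
$$

with a constant $C\neq0$.

*Step 3. The new pencil.* Let $f$ be the characteristic polynomial of $M_j$, take $G$ from Lemma 4.1, and put

$$
M_{j+1}=M_j\otimes I+\epsilon G .
$$

Here $\epsilon>0$ is chosen sufficiently small after $L$. By Lemma 3.2, $M_{j+1}$ has a branch with eigenvalue $\widetilde\lambda=\lambda+\epsilon\nu_1/f_\lambda+O(\epsilon^2)$ and eigenvector $v\otimes w_1+O(\epsilon)$.

We define $g_{j+1}=f/(C\epsilon)$, which has degree $d_j$. Since $f(s,\widetilde\lambda)=\epsilon\nu_1+O(\epsilon^2)$, it follows from (4.4) that $g_{j+1}=(1+o(1))\rho^2\sigma^q$ along the new branch. The values of $g_0,\dots,g_j$ on the two branches differ by factors $1+o(1)$. As $\sigma^q$ is a positive multiple of $g_j^{\beta_j}$ and $\rho$ is nearly increasing, (b) holds for $j+1$.

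*Step 4. Separation.* Let $s\in J_a$ and $s'\in J_b$. We claim that, for large $L$,

$$
|v(s)^Tv(s')|\;|w_1(s)^Tw_h(s')|<\gamma\qquad\text{if }h\ne1\text{ or }|a-b|\ge2. \tag{4.5}
$$

For $j\le1$ there is only one cell and $w_h=\pm e_h+o(1)$, so (4.5) holds.

For $j\ge2$, each old cell consists of $\beta_{j-2}$ new cells. If the numbers of the old cells containing $J_a$ and $J_b$ differ by at least two, the first factor in (4.5) is less than $\gamma$. Otherwise $|a-b|<2\beta_{j-2}$. By (4.2), $w_1(s)^Tw_h(s')$ is, up to $o(1)$, a linear combination of the $(1,h)$ entries of

$$
U_{a'}^TU_{b'},\qquad a'\in\{a-1,a\},\quad b'\in\{b-1,b\},
$$

and the moduli of the coefficients have sum at most $2$. Terms with $a'=b'$ vanish if $h\ne1$ and do not occur if $|a-b|\ge2$. By (4.1) and Lemma 4.2, the remaining entries have modulus at most $\gamma/3$. The second factor in (4.5) is therefore at most $2\gamma/3+o(1)$, which proves the claim.

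Next, let $z$ be a unit eigenvector of $M_j(s')\otimes I$ for an eigenvalue other than $\lambda(s')$. The vector $(I\otimes w_1(s)^T)z$ has norm at most $1$ and lies in the corresponding eigenspace of $M_j(s')$. Hence $|(v(s)\otimes w_1(s))^Tz|<\gamma$ by (a). For fixed $L$, these strict inequalities and (4.5) hold on compact sets. Lemma 3.2 now gives (a) for $j+1$ when $\epsilon$ is small. This completes the induction.

The number of cells at the last stage is

$$
m_\ell=d_{\ell-2}d_{\ell-3}\prod_{i=1}^{\ell-3}\Big(1-\frac4{q_i}\Big)\ge\frac{d_\ell}{2q_*^2}\cdot\frac{d_\ell}{8q_*^3}\cdot\frac12\ge\frac{n^2}{128q_*^5}.
$$

We raise the order to $n$ and map $[1,L]$ affinely onto $[0,1]$. For large $L$ the last cell then contains $[1/4,1]$. □

## 5. The lower bound

The remaining argument is the same for any number $k\ge2$ of parameters. We therefore consider the homotopy

$$
\big((1-t)W_i+tA_i\big)x_i=\Big(\lambda_iB_{ii}+t\sum_{j\ne i}\lambda_jB_{ij}\Big)x_i,\qquad i=1,\dots,k, \tag{5.1}
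$$

with real symmetric matrices of order $n_i$ in the $i$th equation. For $k=2$ this is (1.2). We write $N=n_1\cdots n_k$, and in an $\eta$-chain we require $d(x_i,x_i')^2\le\eta$ for every $i$. Right definiteness again means that the operator determinant of the right-hand sides is positive definite. Solutions that differ only in the signs of the $x_i$ are identified.

**THEOREM 5.1.** *For every $\eta_0\in(0,2)$ there are constants $c>0$ and $n_0$ with the following property. Let $k\ge2$, $n_1,\dots,n_k\ge n_0$ and $\epsilon>0$, and let $W_i$ be any symmetric matrix of order $n_i$ with distinct eigenvalues. Then there are symmetric matrices $A_i,B_{ij}$, with $B_{ii}=I$ and $\|B_{ij}\|\le\epsilon$ for $j\ne i$, such that*

(i) *the problem (5.1) is right definite and has only simple eigenvalues for every $t\in[0,1]$, and its solutions form $N$ curves,*

(ii) *for one of these curves and every $\eta\in(0,\eta_0]$, each $\eta$-chain that has a member on the curve lies entirely on it and has at least*

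$$
c^kN\max_in_i\big/\sqrt\eta
$$

*steps.*

*There is also such a problem for the choice $W_i=A_i$.*

*Proof.* We may assume that $n_1$ is the largest order. Put $\gamma=\min(1,2-\eta_0)/4$.

*Step 1. The problem.* Let $M_1$ be the pencil of order $n_1$ from Theorem 4.3, and let $m_1$ now denote its number of cells. For $i=2,\dots,k$ in turn, take $M_i$ from Lemma 3.3, where $[0,\theta]$ is the first cell of $M_{i-1}$ and $m=m_i$ is the largest odd number with $r(2m_i+1)\le n_i$. Raise its order to $n_i$.

Next, replace $M_k(s)$ by $M_k(1-s)$ and number its cells from left to right. Its first cell now contains $[0,3/4]$, and the two inequalities in (3.1) still alternate on the odd cells. We call the separated branches of $M_1,\dots,M_k$ *distinguished*.

Symmetric matrices with a multiple eigenvalue form an algebraic set of codimension two [16], which a generic line avoids. After a small perturbation, which preserves all the properties above, each $M_i(s)=P_i+sQ_i$ has distinct eigenvalues for all real $s$. We denote them by $\kappa_{i1}(s)<\kappa_{i2}(s)<\cdots$ and their unit eigenvectors by $v_{ij}(s)$. After an orthogonal similarity, $M_i(0)$ and $W_i$ have the same eigenvectors in the same order.

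For a large number $\omega$ we put

$$
A_1=\omega^{k+1}I+\omega P_1,\qquad A_i=\omega^iP_i\quad(i\ge2),\qquad B_{ii}=I,\qquad B_{i,i+1}=-Q_i/\omega,
$$

where the subscript $k+1$ means $1$. All other $B_{ij}$ are zero. As $\omega\to\infty$, the matrices $B_{i,i+1}$ tend to zero and the operator determinant tends to $I$, uniformly in $t$.

*Step 2. The curves.* The $i$th equation says that $\lambda_i$ is an eigenvalue of

$$
(1-t)W_i+tA_i+t\lambda_{i+1}Q_i/\omega .
$$

Fix an index $(j_1,\dots,j_k)$ and require $\lambda_i$ to be the $j_i$th smallest eigenvalue. By Weyl's inequality, for large $\omega$ this is a fixed point equation for a contraction in the maximum norm. It has exactly one solution, which is continuous in $t$. Every solution of (5.1) arises in this way.

Put $s_i=\lambda_{i+1}/\omega^{i+1}$. Then $x_i$ is an eigenvector of

$$
(1-t)W_i+t\omega^iM_i(s_i), \tag{5.2}
$$

with eigenvalue $\lambda_i$ for $i\ge2$ and $\lambda_1-t\omega^{k+1}$ for $i=1$. With a constant $C$ independent of $t$ and $\omega$, it follows that

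$$
|s_{i-1}|\le C(1+|s_i|)\quad(i\ge2),\qquad |s_k-t|\le C\omega^{-k}(1+|s_1|).
$$

So the $s_i$ stay bounded as $\omega\to\infty$. Weyl's inequality gives $s_i=\sigma_i(t)+o(1)$, uniformly in $t$, where

$$
\sigma_k(t)=t,\qquad\sigma_{i-1}(t)=t\,\kappa_{ij_i}(\sigma_i(t)). \tag{5.3}
$$

We claim that, for large $\omega$, the matrices (5.2) have distinct eigenvalues, and that

$$
x_i(t)=\pm v_{ij_i}(\sigma_i(t))+o(1) \tag{5.4}
$$

uniformly on $[0,1]$. The matrix (5.2) is a positive multiple of $(1-\alpha)W_i+\alpha M_i(s_i)$, where $\alpha=t\omega^i/(1-t+t\omega^i)$. Consider any sequence with $\omega\to\infty$ along which $\alpha$ converges and $t\to\bar t$. If $\bar t>0$, then $\alpha\to1$. If $\bar t=0$, then $s_i\to0$ and the limit is a convex combination of $W_i$ and $M_i(0)$. In both cases the limit has distinct eigenvalues and the same ordered eigenvectors as $M_i(\sigma_i(\bar t))$. The claim follows by compactness, and this proves (i).

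We fix $\omega$ so large that the error in (5.4) is less than $\gamma/2$ on all curves. Let $\vartheta$ be the curve whose indices are those of the distinguished branches.

*Step 3. A chain cannot leave $\vartheta$ or skip a cell.* Take two consecutive members of an $\eta$-chain, one of which lies on $\vartheta$, and mark the quantities of the other by a prime. We have $|x_i^Tx_i'|\ge1-\eta_0/2\ge2\gamma$, so (5.4) gives

$$
|v_{ij_i}(\sigma_i)^Tv_{ij_i'}(\sigma_i')|>\gamma,\qquad i=1,\dots,k. \tag{5.5}
$$

We proceed downwards from $i=k$. If $j_l'=j_l$ for all $l>i$, then $\sigma_i,\sigma_i'\in[0,1]$ by (5.3) and Lemma 3.3. Now (5.5) and Definition 3.1(i) force $j_i'=j_i$. Therefore the whole chain lies on $\vartheta$.

For a member of the chain, let $a_i$ be the number of the first cell of $M_i$ that contains $\sigma_i$. By (5.5) and Definition 3.1(ii), each $a_i$ changes by at most one in a step.

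*Step 4. Counting the steps.* An *$i$-sweep* is a part of the chain with $t\ge3/4$ along which $a_i$ passes from $1$ to $m_i$ or from $m_i$ to $1$.

Suppose that $i\ge2$, $t\ge3/4$ and $a_i$ is odd. By (3.1) and (5.3), either $\sigma_{i-1}$ lies in the first cell of $M_{i-1}$, or $\sigma_{i-1}>3/8$. Thus $a_{i-1}=1$ or $a_{i-1}=m_{i-1}$, and the two cases alternate as $a_i$ runs through the odd numbers.

Along the whole chain, $a_k$ takes all values from $1$ to $m_k$. The first members with $a_k=3,5,\dots,m_k$ have $t\ge3/4$, so they delimit $(m_k-3)/2$ successive $(k-1)$-sweeps. In the same way, for $2\le i<k$, the first visits to the odd cells within an $i$-sweep delimit $(m_i-1)/2$ successive $(i-1)$-sweeps.

Finally, consider the first visits to the odd cells within a $1$-sweep. By Definition 3.1(ii) and (5.4), two successive such members satisfy $|x_1^Tx_1'|<2\gamma\le1/2$, so $d(x_1,x_1')>1$. By the triangle inequality, at least $1/\sqrt\eta$ steps lie between them. The number of steps of the chain is therefore at least

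$$
\frac{m_k-3}2\cdot\prod_{i=2}^{k-1}\frac{m_i-1}2\cdot\Big\lfloor\frac{m_1-1}2\Big\rfloor\cdot\frac1{\sqrt\eta}.
$$

For large $n_0$ we have $m_1\ge n_1^2/(128q_*^5)$ and $m_i\ge n_i/(4r)\ge5$ for $i\ge2$. Since $q_*$ and $r$ depend only on $\eta_0$, this proves (ii).

If $W_i=A_i$, we omit the orthogonal similarities in Step 1 and put $s_i=t\lambda_{i+1}/\omega^{i+1}$ in Step 2. The matrix (5.2) is then replaced by $\omega^iM_i(s_i)$, which has distinct eigenvalues. The estimates for the $s_i$ are unchanged, so (5.3) and (5.4) hold again, and Steps 3 and 4 apply. □

Theorems 2.2 and 5.1 together give (1.4).

**COROLLARY 5.2.** *Let $0<\eta\le\eta_0<2$ and $n_1,n_2\ge n_0(\eta_0)$. Consider the least number of steps of an $\eta$-chain from a given initial solution. Its maximum over all initial solutions and all homotopies (1.2) with the assumptions of §2 lies between two positive multiples of $n_1n_2(n_1+n_2)/\sqrt\eta$. The same is true of the maximum of its sum over all $N$ initial solutions. The constants depend only on $\eta_0$.*

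*Remark 5.3.* The algorithm in [17] may stop shortly before $t=1$. For $k=2$ we can arrange that this does not help. In Lemma 3.3, replace $G_0$ by the symmetric matrix $G_1$ with

$$
u^TG_1u=\sum_{a\equiv2,3\ (\mathrm{mod}\ 4)}u_{a-1}u_a/s_a ,
$$

where $1\le a\le m$ and the $s_a$ are as in that lemma. Then $u^TG_1u\ge0$ and $s\,u^TG_1u=\kappa_0$. The same proof gives a separated branch with $\kappa>0$ and $s\kappa<1$, for which (3.1) holds with $s\kappa(s)$ in place of $\kappa(s)$. We use this pencil as $M_2$ without reflecting it. Since $\sigma_1=t\kappa(t)$, Step 4 no longer needs the restriction $t\ge3/4$. All the counted steps are then made by the time $t$ first exceeds $1/4$.

If $n_1=n_2=n$ and each step uses a standard dense factorization, the curve in Theorem 5.1 costs at least a constant times $n^6$ operations. This is the order of the cost of computing all eigenvalues directly from the operator determinants. For fixed large $n_i$, the number of steps on one curve grows exponentially with $k$.

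These are worst-case statements. The constant $c$ is very small, the entries of our matrices span many orders of magnitude, and some eigenvalues are extremely close relative to the norms of the matrices. The bound does not apply to other acceptance tests, or to methods such as Eisenmann's [11] that do not follow the homotopy. For the homotopy (1.2) with the test (1.3), however, no tolerance bounded away from $2$ and no step size control can reduce the order (1.4).
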